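# The $L^\infty$ Learnability of Dot-Product Kernels in $r$ Rounds of Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Long and Wu proved that the $L^\infty$ error of learning the unit ball of a reproducing kernel Hilbert space (RKHS) from $n$ noisy i.i.d. samples is bounded below by a spectral tail $\Lambda(n)$. We determine how far this bound can be improved for dot-product kernels on a high-dimensional sphere $\mathbb S^{d-1}$. The answer depends on the number $r$ of rounds in which the inputs are chosen. Let $b_p$ be the sum of the eigenvalues of degree $p$. For every such kernel and all fixed $p,r\ge1$, learning degree $p$ in $L^\infty$ takes $d^{\gamma_{p,r}}/b_p$ samples up to logarithmic factors, where
$$\gamma_{p,r}=p+\frac1{1+(p-1)+\dots+(p-1)^{r-1}}.$$
In particular, let $n=d^\gamma$ with $\gamma>2$ not an integer. Every non-adaptive design obeys the stronger lower bound $\frac12\Lambda(n/d)$. In contrast, a constant number of rounds achieves error $\Lambda(n)+o(1)$, so the spectral bound is attained with leading constant one.

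## 1 Introduction

A predictor whose inputs will be picked by an adversary or an optimizer has to be accurate everywhere, so its error is naturally measured in $L^\infty$. Chen, Long and Wu [CLW23] studied this error over the unit ball of an RKHS $\mathcal H_k$, given $n$ noisy i.i.d. samples. They bounded it below by a multiple of
$$\Lambda(n)=\Big(\sum_{i>n}\mu_i\Big)^{1/2},$$
where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $k$. For dot-product kernels $k(x,x')=\kappa(x^\top x')$ on the sphere, they also bounded the error of kernel ridge regression in terms of this tail. Their results separate polynomial from exponential sample complexity, but leave the degree of the polynomial open.

They further observe that the noiseless lower bound of [KWW08] tolerates adaptive queries, whereas their own concerns i.i.d. inputs. This raises two questions. Is $\Lambda(n)$ the true error? And does it matter how the inputs are chosen? Since both the class and the loss are rotation invariant, one might expect uniform sampling to be optimal. We show that it loses a factor of $d$, and that this factor is exactly what separates it from the spectral bound.

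**Our contribution.** We consider learners that choose their inputs in $r$ rounds. The case $r=1$ contains every fixed or random design. Let $\Gamma_p^2=\sum_{j\ge p}b_j$. The following statements hold for every dot-product kernel with $\kappa(1)\le1$, with sample sizes given up to logarithmic factors.

- We give an $r$-round algorithm that reaches error $\Gamma_{p+1}+\delta\sqrt{b_p}$, for any fixed $\delta>0$, with $d^{\gamma_{p,r}}/b_p$ samples. It works on the entire RKHS ball, with no low-rank assumption.
- We prove that every $r$-round algorithm needs $d^{\gamma_{p,r}}/b_p$ samples to reach error below $\frac23\sqrt{b_p}$.
- We deduce the minimax error at $n=d^\gamma$, up to a factor of two and a vanishing additive term, for every $\gamma>2$ other than the thresholds $\gamma_{p,r}$.

| $\gamma_{p,r}$ | $r=1$ | $r=2$ | $r=3$ | $r\to\infty$ |
|---|---|---|---|---|
| $p=1$ | $2$ | $2$ | $2$ | $2$ |
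| $p=2$ | $3$ | $2+1/2$ | $2+1/3$ | $2$ |
| $p=3$ | $4$ | $3+1/3$ | $3+1/7$ | $3$ |
| $p=4$ | $5$ | $4+1/4$ | $4+1/13$ | $4$ |

### 1.1 Related Work

The bounds of [CLW23] were sharpened in [CLW25], still for inputs that do not depend on the responses. Dong and Ma [DM23] study $L^\infty$ recovery of Gaussian random fields, and [DMVV26] treats low-degree and sparse polynomials on the hypercube. Under the $L^2$ loss, the error of kernel ridge regression drops at the integer exponents $n=d^p$ [GMMM21].

For deterministic algorithms with exact data, adaptivity improves the error on a symmetric convex class by at most a factor of two. Randomized algorithms can gain polynomially; see [KNU24]. With Gaussian noise, [MXJ26] obtains a polynomial gain for best-arm identification on a union of orthogonal balls.

The closest results concern bandits with a few hidden directions. For the reward $(u^\top x)^2$, Lattimore and Hao [LH21] show that adaptivity reduces the dimension dependence of optimization from $d^3$ to $d^2$. Huang et al. [HHK+21] use the noisy power method [HP14] to obtain the dependence $d^p$ for low-rank quadratic forms and for sums of a few $p$-th powers of orthogonal linear forms. Rajaraman et al. [RHJR24] treat general ridge functions and show that non-adaptive sampling is suboptimal. The endpoint exponents $p$ and $p+1$ are therefore familiar from the search for a hidden direction. To our knowledge, both the adaptive rate for uniform recovery of a whole RKHS ball and the exponents for intermediate $r$ are new.

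Our proofs borrow several ideas. The algorithm is a variant of the noisy power method. Recovering a relevant subspace from point queries goes back at least to [FSV12], and the low-rank approximability of tensors with bounded Frobenius norm appears in [FKKV05]. The lower bound alternates between bounding information and bounding correlation with the hidden direction, as in [SER18, RHJR24].

## 2 Preliminaries

**Notations.** Throughout, $d\ge3$, $\tau$ is the uniform distribution on $\mathbb S^{d-1}$, and $\operatorname{dist}$ is geodesic distance. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\tau$ for the $L^2(\tau)$ norm. For a random vector $Z$, let $\|Z\|_{L^4}=(\mathbb E\|Z\|^4)^{1/4}$. The orthogonal projection onto $V$ is $\Pi_V$. Subscripts on $\lesssim$ and $\asymp$ list the parameters on which the constants depend.

**Legendre polynomials and spherical harmonics.** The space of spherical harmonics of degree $j$ has dimension $N_j\asymp_jd^j$, which is nondecreasing in $j$. The Legendre polynomials are $P_0=1$, $P_1(t)=t$ and
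$$P_j(t)=\frac{2j+d-4}{j+d-3}\,tP_{j-1}(t)-\frac{j-1}{j+d-3}P_{j-2}(t).\tag{1}$$
They satisfy $|P_j|\le P_j(1)=1$ on $[-1,1]$. If $f_j$ denotes the degree-$j$ component of $f$, then
$$f_j(x)=N_j\int P_j(x^\top z)f(z)\,d\tau(z),\qquad\int P_j(x^\top z)^2\,d\tau(z)=\frac1{N_j}.\tag{2}$$

We extend $f_j$ to $\mathbb R^d$ as a homogeneous harmonic polynomial. Then $f_p(x)=T(x,\dots,x)$ for a unique symmetric tensor $T$, and
$$\|T\|_F^2=\frac{d(d+2)\cdots(d+2p-2)}{p!}\,\|f_p\|_\tau^2.\tag{3}$$
See [AH12] and [ABR01, Chapter 5] for these facts. With independent uniform signs $\varepsilon_i$, polarization gives
$$T(z_1,\dots,z_p)=\frac{p^p}{p!}\,\mathbb E\big[\varepsilon_1\cdots\varepsilon_p\,f_p(z_\varepsilon)\big],\qquad z_\varepsilon=\frac1p\sum_i\varepsilon_iz_i.\tag{4}$$

By Bernstein's inequality on great circles, a polynomial $g$ of degree at most $p$ is $p\|g\|_\infty$-Lipschitz for $\operatorname{dist}$. We also use concentration of measure [Led01]: for a unit vector $x$ and a set $E$ with $\tau(E)\ge\frac12$,
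$$\tau\{u:|u^\top x|>t\}\le2e^{-dt^2/2},\qquad\tau\{u:\operatorname{dist}(u,E)>t\}\le e^{-(d-2)t^2/2}.\tag{5}$$

**Dot-product kernels on the unit sphere.** A continuous dot-product kernel has the form
$$k(x,x')=\sum_{j\ge0}b_jP_j(x^\top x'),\qquad b_j\ge0.$$
Its eigenvalues under $\tau$ are $b_j/N_j$, with multiplicity $N_j$. We assume $\kappa(1)=\sum_jb_j\le1$. Apart from this, the kernel may depend on $d$ in any way.

The RKHS norm is $\|f\|_{\mathcal H_k}^2=\sum_jN_j\|f_j\|_\tau^2/b_j$. By the reproducing property and (3), every $f$ in the unit ball satisfies
$$\|f\|_\infty\le1,\qquad\|f_j\|_\infty\le1,\qquad\Big\|\sum_{j\ge p}f_j\Big\|_\infty\le\Gamma_p,\qquad\|T\|_F^2\lesssim_pb_p.\tag{6}$$

The quantity $\Lambda(n)^2$ is the smallest sum left after deleting $n$ eigenvalues, and each eigenvalue of degree at least $p$ is at most $\Gamma_p^2/N_p$. Hence
$$(1-n/N_p)\,\Gamma_p^2\le\Lambda(n)^2\le\Gamma_p^2\qquad\text{if }n\ge N_0+\dots+N_{p-1}.\tag{7}$$

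### 2.1 Sampling in Rounds

A query at $x\in\mathbb S^{d-1}$ returns $f(x)+\xi$, with fresh noise $\xi\sim\mathcal N(0,1)$. An *$r$-round algorithm* makes at most $n$ queries in $r$ batches. Each batch, including its size, is a measurable function of the algorithm's internal randomness and the responses to earlier batches. The output is a continuous function $\hat f$.

Let $R_r(n)$ be the infimum of all $\epsilon$ for which some such algorithm satisfies
$$\sup_{\|f\|_{\mathcal H_k}\le1}\mathbb P\big(\|\hat f-f\|_\infty>\epsilon\big)\le\tfrac14.$$
By Markov's inequality, the minimax expected error is at least $R_r(n)/4$.

## 3 Main Results

For a degree $p\ge1$, define
$$q_0=0,\qquad q_i=1+(p-1)q_{i-1},\qquad\gamma_{p,r}=p+1/q_r.$$

### 3.1 Upper Bounds

**Theorem 3.1 (Upper bound).** *For all $p,r\ge1$ there is $C=C(p,r)$ with the following property. Let $n\ge3$ and $\delta,s\in(0,1]$, with $b_p\le s^2$. If*
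$$\frac n{(\log n)^{4p}}\ge C\,\delta^{-6pq_r}\,\frac{d^{\gamma_{p,r}}}{s^2},$$
*then $R_r(n)\le\Gamma_{p+1}+\delta s$.*

The algorithm needs no knowledge of the kernel beyond $s$. With $s=1$, a single algorithm serves all dot-product kernels.

### 3.2 Lower Bounds

**Theorem 3.2 (Lower bound).** *For every $p\ge1$ there is $c=c(p)>0$ such that the following hold for all $n,r\ge1$.*

1. *If $n\,(r+\log n)^{p-1}\,b_p\le c\,d^{\gamma_{p,r}}$, then $R_r(n)\ge\frac23\sqrt{b_p}$.*
2. *If $4n\Gamma_p^2<N_p$, then $R_r(n)\ge\Gamma_p$.*

Part 1 is the main lower bound. Part 2 is the two-point argument used in [CLW23], applied to adaptive queries.

**Remark.** Theorem 3.2 does not use $\kappa(1)\le1$, so it extends to any noise level by rescaling. Theorem 3.1 extends by rescaling or by adding noise. The exponents are therefore the same for every fixed positive noise variance.

**Corollary 3.3.** *Fix $p\ge2$, $r\ge1$ and $\gamma\in(\gamma_{p-1,r},\gamma_{p,r})$, and let $n=\lfloor d^\gamma\rfloor$. There are $c>0$ and $d_0$, depending only on $(p,r,\gamma)$, such that for all $d\ge d_0$,*
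$$\tfrac12\Gamma_p\le R_r(n)\le\Gamma_p+d^{-c}.$$
*If also $\gamma<p$, then $\Lambda(n)\le R_r(n)\le\Lambda(n)+d^{-c}$.*

*Proof.* For the upper bound, apply Theorem 3.1 at degree $p-1$ with $s=1$ and $\delta=d^{-c}$. Since $\gamma<\gamma_{p,r}\le p+1$, Theorem 3.2 gives $R_r(n)\ge\max\{\frac23\sqrt{b_p},\Gamma_{p+1}\}$. Thus $\Gamma_p^2=b_p+\Gamma_{p+1}^2\le\frac{13}4R_r(n)^2$. If $\gamma<p$, part 2 gives $R_r(n)\ge\Gamma_p$, and the last claim follows from (7) after decreasing $c$. ∎

**Comparison with [CLW23].** Let $\gamma>2$ be a non-integer and let $d$ be large. For $r=1$, the corollary and (7) give
$$\tfrac12\Lambda(n/d)\le R_1(n)\le\Lambda(n/d)+d^{-c}.$$
So the lower bound of [CLW23] improves by a factor of $d$ in sample size, for every input distribution.

On the other hand, $\gamma_{\lfloor\gamma\rfloor,r}<\gamma$ once $r$ exceeds a constant depending on $\gamma$, and then $R_r(n)=\Lambda(n)+O(d^{-c})$. For adaptive learners, the spectral bound can therefore be improved only by a vanishing additive term.

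**Examples.** The two theorems determine the sample complexity, up to logarithmic factors, in each of the following cases. For a fixed profile $\kappa(t)=\sum_ja_jt^j$ with $a_j\ge0$, we use that $b_j\to a_j$ as $d\to\infty$. Indeed, $t^j$ is a convex combination of $P_0,\dots,P_j$, and the weight of $P_j$ tends to one by (1).

*Polynomial kernels.* For $\kappa(t)=((1+t)/2)^p$, we have $\Gamma_{p+1}=0$. Every fixed accuracy $\epsilon<\frac23\,2^{-p/2}$ costs $d^{\gamma_{p,r}}$ samples.

*The Gaussian kernel.* Let $\kappa(t)=e^{t-1}$ and $p\ge2$. Every fixed accuracy $\epsilon$ in the nonempty range
$$\sum_{j>p}\frac1{j!}<e\,\epsilon^2<\frac4{9\,p!}$$
costs $d^{\gamma_{p,r}}$ samples.

*Smooth activations.* Let $k(x,x')=\mathbb E_{v\sim\tau}[\sigma(v^\top x)\sigma(v^\top x')]$, where $\sigma\in C^{p+1}[-1,1]$, $|\sigma|\le1$ and $\sigma^{(p)}(0)\ne0$. Here $\sqrt{b_j}$ is the $L^2(\tau)$ norm of the degree-$j$ component of $\sigma(x_1)$. Taylor expansion at zero gives $\Gamma_{p+1}=O(d^{-(p+1)/2})$ and $b_p\asymp d^{-p}$. For a small constant $c$, accuracy $c\,d^{-p/2}$ thus costs $d^{p+\gamma_{p,r}}$ samples. The two main theorems of [CLW23] place the i.i.d. cost between $d^p$ and $d^{4p+2}$.

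## 4 Proof Sketch

Both bounds come from one recursion. Suppose the target is $(u^\top x)^p$ and each round has $hd^p$ queries. A learner holding $K$ nats of information about $u$ can find a vector whose squared correlation with $u$ is about $K/d$. At that correlation the squared slope of the target is about $(K/d)^{p-1}$, so the next round yields about $hK^{p-1}$ nats. After $r$ rounds the learner holds $h^{q_r}$ nats, and it needs $d$.

The proof makes this heuristic precise in three steps.

**From function values to tensor values.** The other degrees of $f$ obscure $f_p$. We filter them out by sampling the harmonic extension of $f$ along a line through the origin.

**Proposition 4.1.** *Let $J\ge p$ be an integer. There is a number $A$ with $1\le A\lesssim_pJ^{2p}$ and the following property. Let $\|f\|_{\mathcal H_k}\le1$ and let $T$ be the tensor of $f_p$. Given $z_1,\dots,z_p$ in the unit ball, one query at a random point, whose law does not depend on $f$, yields a variable*
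$$W=A(U+\xi)\qquad\text{with}\qquad|\mathbb EW-T(z_1,\dots,z_p)|\le A2^{-J},$$
*where $|U|\le1$ and $\xi\sim\mathcal N(0,1)$ is independent of $U$.*

The proof is in Appendix A.

**From tensor values to a subspace.** For a symmetric $p$-tensor $S$, an *$\eta$-noisy contraction* takes unit vectors $z_1,\dots,z_{p-1}$ and returns $S(z_1,\dots,z_{p-1},\cdot)+\zeta\in\mathbb R^d$. The noise $\zeta$ is drawn afresh from a law that may depend on the inputs. Its coordinates are independent and centered, with $L^4$ norm at most $\eta$.

**Proposition 4.2.** *Let $\|S\|_F\le1$, $\delta\in(0,1]$ and $\eta^2=d^{1-\gamma_{p,r}}$. For some $m\lesssim_{p,r}\delta^{-4q_r}$, an algorithm making $mq_r$ $\eta$-noisy contractions in $r$ rounds returns a subspace $V$ of dimension at most $m$ such that, with probability at least $0.95$,*
$$\sup_{\|x\|\le1}\big|S(x,\dots,x)-S(\Pi_Vx,\dots,\Pi_Vx)\big|\le p\delta.$$

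On an arbitrary tensor, power iteration need not converge to a global maximizer. We instead run it on a tree, feeding independent iterates into the different slots. Second moments then tensorize, and the second moment of the root is large in every direction that matters for the sup norm. The proof is in Appendix B.

**Limiting the information gained in a round.** The lower bound rests on the fact that a learner with fewer samples cannot even find half of the sphere that stays away from a hidden peak.

**Proposition 4.3.** *Suppose that $h:=10^{-6}p^{-2}d^{1/q_r}\ge8$ and that*
$$n(r+\log n)^{p-1}s^2\le c\,d^{\gamma_{p,r}},$$
*where $s>0$ and $c=c(p)>0$ is small enough. Let $u\sim\tau$. If an $r$-round algorithm makes at most $n$ queries to $x\mapsto sP_p(u^\top x)$ and returns a closed set $E$ with $\tau(E)\ge\frac12$, then*
$$\mathbb P\big(\operatorname{dist}(u,E)>1/(100p)\big)\le\tfrac14.$$

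Bounding the information in a round by the size of the responses would give $K\mapsto hK^p$, and hence the wrong exponent. To obtain $hK^{p-1}$, we account separately for the $K$ most heavily queried directions and use the slope of the target in all others. The proof is in Appendix C.

Appendix D derives the two theorems from these propositions.

## 5 Conclusion

For dot-product kernels in high dimension, the spectral lower bound of [CLW23] describes what an adaptive learner can achieve. Non-adaptive learners need a factor of $d$ more samples, and $r$ rounds reduce that factor to $d^{1/q_r}$, up to logarithms.

Our upper bound treats $p$ and $r$ as constants, and its powers of $\log n$ and $1/\delta$ are not optimized. It remains open to find the sample complexity when the degree grows with $d$, or when the relative accuracy $\delta$ is polynomially small.

## A Proof of Proposition 4.1

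By Markov's inequality for polynomials, $\sup|g'|\le2J^2\sup|g|$ on $[-\frac12,\frac12]$ whenever $\deg g\le J$. On this space, the functional that returns the coefficient of $t^p$ therefore has norm at most $(2J^2)^p$. The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $[-\frac12,\frac12]$ with
$$\int t^j\,d\nu(t)=\mathbf 1\{j=p\}\quad(0\le j\le J),\qquad1\le\|\nu\|_{\rm TV}\le(2J^2)^p.$$

For $\|z\|<1$, let $\pi_z$ be the probability measure on the sphere with density $(1-\|z\|^2)/\|x-z\|^d$ relative to $\tau$. Poisson's formula gives
$$F(z):=\int f\,d\pi_z=\sum_jf_j(z).$$
By (6) and homogeneity, for $\|z\|\le1$,
$$\Big|\int F(tz)\,d\nu(t)-f_p(z)\Big|\le\|\nu\|_{\rm TV}\sum_{j>J}2^{-j}=\|\nu\|_{\rm TV}\,2^{-J}.\tag{8}$$

Draw signs $\varepsilon_i$ as in (4), then $t\sim|\nu|/\|\nu\|_{\rm TV}$, then $x\sim\pi_{tz_\varepsilon}$. Query $x$ to obtain $y$, and set
$$A=\frac{p^p}{p!}\|\nu\|_{\rm TV},\qquad\chi=\varepsilon_1\cdots\varepsilon_p\frac{d\nu}{d|\nu|}(t)\in\{\pm1\},\qquad W=A\chi y.$$
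Let $U=\chi f(x)$. By symmetry of the noise, $\chi(y-f(x))$ is standard Gaussian and independent of $U$. The bias bound follows from (4) and (8). ∎

## B Proof of Proposition 4.2

Constants in this appendix depend only on $p$ and $r$.

Let $Z_0\sim\mathcal N(0,I_d)$. To generate $Z_{i+1}$, take independent copies $Z^1,\dots,Z^{p-1}$ of $Z_i$, contract their normalizations, and rescale:
$$Z_{i+1}=S(Z^1,\dots,Z^{p-1},\cdot)+\zeta\prod_{l=1}^{p-1}\|Z^l\|.\tag{9}$$
The result is zero if some $Z^l=0$, and empty products equal one. A copy of $Z_r$ takes $q_r$ contractions in $r$ rounds. The algorithm generates $m$ independent copies in parallel and returns their span $V$.

**Step I: $Z_r$ has bounded fourth moment.** Put
$$\alpha_i=\sup_{\|v\|=1}\|v^\top Z_i\|_{L^4},\qquad\beta_i=\|Z_i\|_{L^4}.$$
For a fixed matrix $M$, Minkowski's inequality applied to the squared coordinates of $MZ_i$ gives $\|MZ_i\|_{L^4}\le\alpha_i\|M\|_F$. Applying this conditionally to one slot of $S$ at a time yields
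$$\|S(Z^1,\dots,Z^{p-1},\cdot)\|_{L^4}\le\alpha_i^{p-1}.$$
Given the inputs, $\|\zeta\|_{L^4}\le\sqrt d\,\eta$, and $\mathbb E(v^\top\zeta)^4\le3\eta^4$ for unit $v$. Therefore
$$\alpha_{i+1}\le\alpha_i^{p-1}+2\eta\beta_i^{p-1},\qquad\beta_{i+1}\le\alpha_i^{p-1}+\sqrt d\,\eta\beta_i^{p-1}.$$

For $0\le i\le r$, let $D_i=d^{1-q_i/q_r}\in[1,d]$. The recursion for $q_i$ gives $d\eta^2D_i^{p-1}=D_{i+1}$. Since $\alpha_0\le2$ and $\beta_0\le2\sqrt{D_0}$, induction shows that $\alpha_i\lesssim1$ and $\beta_i\lesssim\sqrt{D_i}$. As $D_r=1$, we obtain $\beta_r\lesssim1$.

**Step II: the second moment detects every relevant direction.** Let $\Sigma_i=\mathbb EZ_iZ_i^\top$ and
$$\omega(v)=\sup_{\|x_1\|,\dots,\|x_{p-1}\|\le1}|S(x_1,\dots,x_{p-1},v)|.$$
Define $\theta_0(\delta)=1$ and $\theta_{i+1}(\delta)=\frac{\delta^2}4\,\theta_i(\frac\delta{2p})^{p-1}$, so that $\theta_i(\delta)\asymp\delta^{2q_i}$. We claim that for all $\delta>0$,
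$$\|v\|=1,\quad\omega(v)\ge\delta\quad\Longrightarrow\quad v^\top\Sigma_iv\ge\theta_i(\delta).\tag{10}$$

This holds for $i=0$ because $\Sigma_0=I$. Assume it for $i$. Let $\theta=\theta_i(\frac\delta{2p})$, and let $\Pi$ project onto the eigenvectors of $\Sigma_i$ with eigenvalue at least $\theta$. Every unit $w\in\ker\Pi$ has $w^\top\Sigma_iw<\theta$, and hence $\omega(w)<\frac\delta{2p}$.

Suppose $\|v\|=1$ and $\omega(v)\ge\delta$. Choose $x_1,\dots,x_{p-1}$ attaining $\omega(v)$, and replace them one at a time by their projections $\Pi x_l$. Since $S$ is symmetric, each replacement changes the value by at most $\omega(x_l-\Pi x_l)\le\frac\delta{2p}$. Writing $S_v=S(\cdot,\dots,\cdot,v)$, we obtain
$$\|\Pi^{\otimes(p-1)}S_v\|_F\ge|S(\Pi x_1,\dots,\Pi x_{p-1},v)|\ge\delta/2.$$
In (9), the noise is conditionally centered and the $Z^l$ are independent. Together with $\Sigma_i\succeq\theta\Pi$, this gives
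$$v^\top\Sigma_{i+1}v\ge\big\langle S_v,\Sigma_i^{\otimes(p-1)}S_v\big\rangle\ge\theta^{p-1}\delta^2/4=\theta_{i+1}(\delta).$$
This proves (10).

**Step III: the span.** Let $\hat\Sigma$ be the empirical second moment of the $m$ copies of $Z_r$. Then $\mathbb E\|\hat\Sigma-\Sigma_r\|_F^2\le\beta_r^4/m$. By Step I and Markov's inequality, a suitable $m\lesssim\delta^{-4q_r}$ ensures $\|\hat\Sigma-\Sigma_r\|_F<\theta_r(\delta)$ with probability at least $0.95$.

On this event, a unit vector $v\perp V$ satisfies $v^\top\hat\Sigma v=0$, so $v^\top\Sigma_rv<\theta_r(\delta)$. By (10), $\omega(v)<\delta$. Replacing $x$ by $\Pi_Vx$ in each of the $p$ slots of $S(x,\dots,x)$ thus changes the value by at most $p\delta$ in total. ∎

## C Proof of Proposition 4.3

We first record three information inequalities. Here $I$ denotes mutual information. Part (c) is the standard variational bound for mixtures; see, for example, [KN04].

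**Lemma C.1.** *Let $u\sim\tau$, and let $H$ be a random element with $I(u;H)\le K$, where $K\ge1$.*

(a) *An event that has probability at most $e^{-t}$ under the product of the laws of $u$ and $H$ has probability at most $2K/t$ under their joint law.*

(b) *If a matrix $M=M(H)$ satisfies $0\preceq M\preceq I_d$ and $\operatorname{tr}M\le K$, then $\mathbb E\,u^\top Mu\le6K/d$.*

(c) *For mutually absolutely continuous laws $(Q_w)$ and probability measures $\pi'\ll\pi$,*
$$\mathrm{KL}\Big(Q_u\,\Big\|\int Q_w\,d\pi(w)\Big)\le\mathrm{KL}(\pi'\|\pi)+\int\mathrm{KL}(Q_u\|Q_w)\,d\pi'(w).$$

*Proof.* (a) If the joint probability is $P$, data processing gives $K\ge Pt-\log2$.

(b) Write a standard Gaussian vector as $g=\|g\|u$. For fixed $M$, Jensen's inequality in $\|g\|^2$ gives
$$\mathbb E\,e^{d\,u^\top Mu/4}\le\mathbb E\,e^{g^\top Mg/4}=\det(I_d-M/2)^{-1/2}\le e^{\operatorname{tr}M/2}.$$
The Donsker–Varadhan inequality then yields $\frac d4\mathbb E\,u^\top M(H)u\le K+K/2$.

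(c) By Jensen's inequality, the densities satisfy $\log\int Q_w\,d\pi\ge\int\log Q_w\,d\pi'-\mathrm{KL}(\pi'\|\pi)$. Integrate against $Q_u$. ∎

Set $K_i=h^{q_i}$. Then $K_0=1$, $K_i=hK_{i-1}^{p-1}$ and $K_r\le10^{-6}p^{-2}d$. If the output $E$ is a function of a history $H$ with $I(u;H)\le K_r$, then (5) and Lemma C.1(a) give
$$\mathbb P\big(\operatorname{dist}(u,E)>1/(100p)\big)\le\frac{4\cdot10^4p^2K_r}{d-2}\le\frac18.\tag{11}$$

**The case $p=1$.** Let $Q_w$ be the law of the whole history, including the internal randomness, when the target is $sw^\top x$. The chain rule gives
$$\mathrm{KL}(Q_u\|Q_w)=\frac{s^2}2\,\mathbb E_{Q_u}\sum_t\big((u-w)^\top x_t\big)^2.$$
Apply (c) with $\pi=\mathcal N(0,aI_d)$, $\pi'=\mathcal N(u,aI_d)$ and $a=1/(s\sqrt n)$. Mutual information is at most the average divergence to any fixed law, so
$$I(u;H)\le\frac1{2a}+\frac{as^2n}2=s\sqrt n\le\sqrt c\,d.$$
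For small $c$ this is at most $K_r=10^{-6}d$, and (11) finishes the proof.

From now on, let $p\ge2$.

**Step I: a clipped experiment.** Pad each round with dummy queries so that it has exactly $n$ queries. Put
$$B=64r+4\log(2n),\qquad\rho_i^2=BK_{i-1}/d.$$
For $t\in\mathbb R$, let $\phi_i(t)=sP_p(\bar t)$, where $\bar t$ is the point of $[-\rho_i,\rho_i]$ nearest to $t$.

By induction from (1), $P_p$ contains only the powers $t^{p-2j}$, with coefficients $O_p(d^{-j})$. Since $\rho_i\ge d^{-1/2}$, the function $\phi_i$ is Lipschitz with constant $L_i=C_ps\rho_i^{p-1}$. The assumption on $n$ implies
$$\frac{nL_i^2}d=C_p^2\,\frac{ns^2B^{p-1}}{d^p}\,K_{i-1}^{p-1}\lesssim_pc\,d^{1/q_r}K_{i-1}^{p-1}\lesssim_pc\,K_i.$$
We choose $c$ so that $nL_i^2/d\le K_i/10$.

In the *clipped experiment*, a query $x$ in round $i$ returns $\phi_i(u^\top x)+\xi$. Let $H_i$ be its history after round $i$, with $H_0$ the internal randomness.

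**Step II: $I(u;H_i)\le K_i$ for all $i\le r$.** This is clear for $i=0$. Assume it for $i-1$, and write $K=K_{i-1}$. The queries $x_1,\dots,x_n$ of round $i$ are determined by $H_{i-1}$. Define
$$G=L_i^2\sum_{t=1}^nx_tx_t^\top,\qquad a=\operatorname{tr}G=nL_i^2.$$
Let $\Pi$ project onto the eigenvectors of $G$ with eigenvalue greater than $a/K$, and put $G'=G(I_d-\Pi)$. Both $\Pi$ and $(K/a)G'$ satisfy the hypotheses of Lemma C.1(b). Hence
$$\mathbb E\|\Pi u\|^2\le6K/d,\qquad\mathbb E\,u^\top G'u\le6a/d.\tag{12}$$

Given $H_{i-1}$ and $w\in\mathbb R^d$, let $Q_w$ be the Gaussian law on $\mathbb R^n$ with mean $(\phi_i(w^\top x_t))_t$ and identity covariance. The responses in round $i$ have law $Q_u$, and the Lipschitz bound gives
$$\mathrm{KL}(Q_u\|Q_w)\le\tfrac12(u-w)^\top G(u-w).$$
Take $\pi=\mathcal N(0,\Pi/d)$ and $\pi'=\mathcal N(\Pi u,\Pi/d)$, both supported on the range of $\Pi$. By (c), the mixture $\bar Q=\int Q_w\,d\pi(w)$ satisfies
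$$\mathrm{KL}(Q_u\|\bar Q)\le\frac d2\|\Pi u\|^2+\frac12u^\top G'u+\frac a{2d}.$$

The law $\bar Q$ depends only on $H_{i-1}$, so $I(u;H_i\mid H_{i-1})\le\mathbb E\,\mathrm{KL}(Q_u\|\bar Q)$. The chain rule and (12) now give
$$I(u;H_i)\le4K+\frac{7a}{2d}\le\frac{K_i}2+\frac{7K_i}{20}\le K_i,$$
where we used $K_i\ge hK\ge8K$. This completes the induction.

**Step III: clipping rarely matters.** In the clipped experiment, consider the event that some query in round $i$ has $|u^\top x|>\rho_i$. If $u$ were independent of $H_{i-1}$, then by (5) its probability would be at most
$$2ne^{-BK_{i-1}/2}\le e^{-BK_{i-1}/4}.$$
By Step II and Lemma C.1(a), its actual probability is at most $8/B\le1/(8r)$.

Run the true and clipped experiments with the same $u$, noise and internal randomness. They coincide unless one of these $r$ events occurs, which has probability at most $1/8$. Step II shows that (11) applies to the clipped experiment. Adding the two probabilities proves the proposition. ∎

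## D Proofs of Theorems 3.1 and 3.2

### D.1 The Upper Bound

Constants in this subsection depend only on $p$ and $r$. It suffices to obtain error $\Gamma_{p+1}+O(\delta s)$ and then rescale $\delta$.

**Degrees below $p$.** In the first round, query $n_0=\lceil n/2\rceil$ independent uniform points $x_i$, with responses $y_i$. For $j\le p$, define
$$\tilde f_j(x)=\frac{N_j}{n_0}\sum_{i=1}^{n_0}y_iP_j(x_i^\top x).$$
By (2) and (6), this is unbiased for $f_j(x)$, with variance at most $2N_j/n_0$. For $l\ge2$, we also have
$$\mathbb E|N_jy_iP_j(x_i^\top x)|^l\le N_j^{l-1}\,\mathbb E(1+|\xi|)^l\lesssim l!\,N_j^{l-1}.$$
Bernstein's tail inequality gives
$$|\tilde f_j(x)-f_j(x)|\lesssim\sqrt{N_jt/n_0}+N_jt/n_0$$
with probability at least $1-2e^{-t}$.

Take a geodesic $\frac1{2p}$-net of size $e^{O(d)}$. By the Lipschitz bound in Section 2, the sup norm of a polynomial of degree at most $p$ is at most twice its largest absolute value on the net. Since $n_0\ge d^p$, a union bound with $t\asymp d$ shows that, with probability at least $0.95$,
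$$\sum_{j<p}\|\tilde f_j-f_j\|_\infty\lesssim\sqrt{d^p/n_0}\lesssim\delta s.\tag{13}$$

**Finding the subspace.** By (6), we can fix $s'\asymp s$ such that $S=T/s'$ has $\|S\|_F\le1$. Apply Proposition 4.1 with $J=p+4+\lceil\log_2n\rceil$, so that $A\lesssim(\log n)^{2p}$.

First suppose that the variables $W$ were exactly unbiased. Their centered $L^4$ norm is at most $4A$, so the average of $M$ independent copies has $L^4$ error at most $6A/\sqrt M$. To simulate an $\eta$-noisy contraction, put each coordinate vector in the last slot and average $M=\lceil36A^2/(s'\eta)^2\rceil$ copies of $W/s'$. Proposition 4.2 then uses
$$mq_r\,dM\lesssim\delta^{-4q_r}(\log n)^{4p}\,d^{\gamma_{p,r}}/s^2$$
queries in $r$ rounds. This is at most $n-n_0$ when $C$ is large.

Removing the actual bias of $W$ amounts to shifting its Gaussian part $\xi$ by at most $2^{-J}$. By convexity of KL divergence, this costs at most $4^{-J}/2$ per query. By the chain rule and Pinsker's inequality, the actual and unbiased runs are within total variation distance $\frac12\sqrt n\,2^{-J}\le0.05$. Hence the actual run returns $V$, of dimension at most $m$, such that with probability at least $0.9$,
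$$\sup_{\|x\|\le1}|f_p(x)-f_p(\Pi_Vx)|\lesssim\delta s.\tag{14}$$

**Estimating on the subspace.** This step needs no further round, because the uniform sample is independent of $V$. Let $\tilde T$ be the tensor of $\tilde f_p$, and condition on $V$. By (4), homogeneity and the variance bound above, each entry of $\tilde T-T$ in an orthonormal basis of $V$ has mean square $O(d^p/n_0)$. There are at most $m^p$ entries. By Markov's inequality, with probability at least $0.95$,
$$\sup_{\|x\|\le1}|(\tilde f_p-f_p)(\Pi_Vx)|\le\|\Pi_V^{\otimes p}(\tilde T-T)\|_F\lesssim\sqrt{m^pd^p/n_0}\lesssim\delta s.\tag{15}$$

The algorithm outputs
$$\hat f(x)=\sum_{j<p}\tilde f_j(x)+\tilde f_p(\Pi_Vx).$$
By (6) and (13)–(15), its error is at most $\Gamma_{p+1}+O(\delta s)$ with probability at least $0.8$. ∎

### D.2 The Lower Bound

**Part 2.** We prove a slightly more general statement. Let $\mathcal J\subseteq\{p,p+1,\dots\}$ and $\Gamma^2=\sum_{j\in\mathcal J}b_j>0$. Then
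$$4n\Gamma^2<N_p\quad\Longrightarrow\quad R_r(n)\ge\Gamma.\tag{16}$$

The function $g_u(x)=\Gamma^{-1}\sum_{j\in\mathcal J}b_jP_j(u^\top x)$ has RKHS norm one, and $g_u(u)=\Gamma$. For every $x$, orthogonality and (2) give
$$\mathbb E_{u\sim\tau}\,g_u(x)^2=\Gamma^{-2}\sum_{j\in\mathcal J}b_j^2/N_j\le\Gamma^2/N_p.$$
Let $\mathbb P_g$ be the law of the history under the target $g$. The divergence
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm g_u})=\tfrac12\,\mathbb E_0\sum_tg_u(x_t)^2$$
has average less than $1/8$ over $u$. By Pinsker's inequality, there is $u$ for which both $\mathbb P_{g_u}$ and $\mathbb P_{-g_u}$ are at total variation distance less than $1/4$ from $\mathbb P_0$.

If the algorithm achieved accuracy $\epsilon<\Gamma$, the two disjoint events $\{\|\hat f\mp g_u\|_\infty\le\epsilon\}$ would each have $\mathbb P_0$-probability greater than $1/2$. This contradiction proves (16).

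**Part 1.** We may assume $b_p>0$. Let $h$ be as in Proposition 4.3. If $h<8$, then $d^{\gamma_{p,r}}\lesssim_pN_p$. For small $c$, (16) with $\mathcal J=\{p\}$ then gives $R_r(n)\ge\sqrt{b_p}$.

Now suppose $h\ge8$, so that $d\ge8\cdot10^6$. Let $u,v\sim\tau$ be independent, and set
$$s=0.7\sqrt{b_p},\qquad f(x)=sP_p(u^\top x)-sP_p(v^\top x).$$
By (2) and Markov's inequality, the event $\Omega=\{|P_p(u^\top v)|\le0.02\}$ has probability at least $1-2500/N_p\ge7/8$. On $\Omega$,
$$\|f\|_{\mathcal H_k}^2=0.98\,\big(1-P_p(u^\top v)\big)\le1,\qquad f(u)-f(v)\ge1.96\,s.$$

Run any $r$-round algorithm on $f$. Let $\mu$ be a median of $\hat f$ under $\tau$, and put $E_-=\{\hat f\le\mu\}$ and $E_+=\{\hat f\ge\mu\}$. Both sets are closed and have measure at least $\frac12$.

A learner with access to $sP_p(u^\top\cdot)$ can draw $v$ itself, simulate this run, and return $E_-$. Proposition 4.3 therefore gives $\operatorname{dist}(u,E_-)\le1/(100p)$ with probability at least $3/4$. Since the noise is symmetric, the same argument applies to $v$ and $E_+$.

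With probability at least $3/8$, both distance bounds and $\Omega$ hold. Choose $x\in E_-$ and $x'\in E_+$ within distance $1/(100p)$ of $u$ and $v$, respectively. As $f$ is $2ps$-Lipschitz, $f(x)-f(x')\ge1.92\,s$. But $\hat f(x)\le\hat f(x')$, so
$$\|\hat f-f\|_\infty\ge0.96\,s>\tfrac23\sqrt{b_p}.$$
Averaging over $(u,v)\in\Omega$, some fixed $f$ in the unit ball causes this error with probability at least $3/8>1/4$. Hence $R_r(n)\ge\frac23\sqrt{b_p}$. ∎
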